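# Optimal deterministic algorithms for low-rank and cross approximation of symmetric semidefinite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many entries of an $n\times n$ symmetric positive semidefinite (SPSD) matrix a deterministic algorithm must evaluate to approximate it almost as well as the truncated SVD. For fixed rank $r$ and relative accuracy, the answer in the Schatten $p$-norm is $\Theta(n^{2-1/p})$, and we give the corresponding formula for every unitarily invariant norm. In the Frobenius norm this is $\Theta(n^{3/2})$, and $\mathcal O(n^{1.69})$ arithmetic operations suffice. The second part of the paper concerns cross approximations built on exactly $r$ rows and columns. For $1\le p\le 2$ the best quasi optimality constant is $r+1$, and attaining any larger constant takes $\Theta(n^p)$ entries. For $p>2$ no constant independent of $n$ exists. All the lower bounds are unconditional.

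## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be an SPSD matrix that is accessed by evaluating its entries. Given a unitarily invariant norm, set $\tau_r(A):=\min_{\operatorname{rk}(C)\le r}\|A-C\|$. This work is about the number of evaluations that a deterministic algorithm needs to compute one of the following:

- $(i)$ a *low-rank approximation* with relative accuracy $\varepsilon$, that is, a matrix $C$ of rank at most $r$ with
$$\|A-C\|\le(1+\varepsilon)\,\tau_r(A);$$
- $(ii)$ a *quasi optimal cross approximation*, that is, index sets $I,J$ of cardinality $r\le\operatorname{rk}(A)$ with
$$\|A-A_{IJ}\|\le\alpha\,\tau_r(A),\qquad A_{IJ}:=A(:,J)A(I,J)^{-1}A(I,:),$$
where $\alpha$ does not depend on $n$.

Massei [17] solved $(ii)$ in the nuclear norm with $I=J$ and $\alpha=r+1$, by a deterministic algorithm of cost $\mathcal O(rn^3)$. His bound in the Frobenius norm has an extra factor $\sqrt{n-r}$, and he left open the design of methods that scale to large matrices. For fixed $r$, $\varepsilon>0$ and $\alpha>r+1$, we prove that the optimal numbers of evaluations are the following.

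| Norm | Problem $(i)$ | Problem $(ii)$ |
|---|---|---|
| nuclear | $\Theta(n)$ | $\Theta(n)$ |
| Schatten, $1<p<2$ | $\Theta(n^{2-1/p})$ | $\Theta(n^p)$ |
| Frobenius | $\Theta(n^{3/2})$ | $\Theta(n^2)$ |
| Schatten, $2<p\le\infty$ | $\Theta(n^{2-1/p})$ | no solution in general |

**Low-rank approximation.** Musco and Woodruff [19] discovered that a randomized algorithm can solve $(i)$ in the Frobenius norm without reading all of $A$. Bakshi, Chepurko and Woodruff [1] reduced the number of evaluations to $\widetilde{\mathcal O}(nr/\varepsilon)$. See [6, 18] for randomized methods in the nuclear norm.

The deterministic guarantees are weaker. Adaptive cross approximation (ACA) followed by local maximization of the volume has linear cost, but it controls only the maximum norm of the error [16, 17]. Bhattacharjee et al. [4] obtain the additive spectral error $\varepsilon n$ from $\mathcal O(n/\varepsilon^2)$ entries when $|A_{ij}|\le1$. We know of no earlier deterministic solution of $(i)$ in the Frobenius norm with $o(n^2)$ evaluations.

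Section 3 provides one, together with a matching lower bound. In particular, giving up randomness costs a factor $\sqrt n$, up to logarithms. Moreover, every deterministic method that evaluates $\mathcal O(n)$ entries loses a factor of order $\sqrt n$ in the Frobenius norm, whatever the form of its output.

**Quasi optimal cross approximations.** Zamarashkin and Osinsky [22] proved that every matrix has a cross approximation with $\alpha=r+1$ in the Frobenius norm. The deterministic algorithms that attain this constant [9, 10, 20] process the whole matrix. In Section 4 we show that reading a constant fraction of it is unavoidable, even for SPSD matrices and any fixed $\alpha$. For $p<2$ we give an algorithm that attains $(1+\varepsilon)(r+1)$ with $\mathcal O(n^p)$ evaluations, and we prove that the exponent is optimal.

Both algorithms rely on the column sampling procedure of Section 2.

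**Notation.** We use Matlab notation for submatrices, and $[X;Y]$ denotes $X$ stacked on top of $Y$. The identity is $\mathsf{Id}$ and $\preceq$ is the semidefinite order. The spectral, Frobenius and Schatten norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{(p)}$. The singular values $\sigma_1\ge\sigma_2\ge\dots$ are padded with zeros, and $t_s(A):=\sum_{j>s}\sigma_j(A)$.

For a unitarily invariant norm, $\varphi(k)$ is the norm of an orthogonal projector of rank $k$, normalized by $\varphi(1)=1$. Thus $\varphi(k)=k^{1/p}$ for Schatten norms. The standard matrix inequalities that we use are in [3].

Algorithms are adaptive and work in exact real arithmetic. A product of $m\times m$ matrices costs $\mathcal O(m^\omega)$, where $2<\omega<2.38$, and a symmetric eigendecomposition is charged $\mathcal O(m^3)$. The symbol $\widetilde{\mathcal O}$ hides powers of $\log n$. Implicit constants are absolute, except that they may depend on parameters declared to be fixed.

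## 2 Deterministic column sampling

Write $A=V^\top V$, where $V=[v_1|\dots|v_n]$ has at least $n$ rows. The factor $V$ is only used in the analysis.

**Theorem 2.1.** *Let $s\ge1$ be an integer and $0<\delta\le\frac12$. A deterministic algorithm evaluates $\mathcal O(ns/\delta^2)$ entries of $A$ and returns a diagonal matrix $D$, with $\mathcal O(s/\delta^2)$ nonzero entries, such that for all $x$*
$$\Big|\,\|DV^\top x\|_2^2-\|V^\top x\|_2^2\,\Big|\le\delta\Big(\|V^\top x\|_2^2+\frac{t_s(A)}s\|x\|_2^2\Big).\tag{1}$$
*For $\delta=\frac12$, a variant returns $\mathcal O(s\log^2n)$ nonzero entries using $\mathcal O(ns\log^2 n)$ evaluations and $\widetilde{\mathcal O}(ns^{\omega-1})$ operations.*

Inequality (1) is the guarantee of randomized ridge leverage score sampling [18]. We obtain it by combining deterministic column selection [2, 7, 8] with the merge-and-reduce technique [5, 12]. The proof needs two lemmas.

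### 2.1 Sparsifying a sum of rank one matrices

**Lemma 2.2.** *Let $\Gamma=U^\top U\in\mathbb R^{m\times m}$ satisfy $\Gamma\preceq\mathsf{Id}$ and $\operatorname{trace}\Gamma\le k$, where $k\ge1$, and let $0<\delta<1$. From $\Gamma$ one can deterministically compute $W=\operatorname{diag}(w)\succeq0$ with $\|U(W-\mathsf{Id})U^\top\|_2\le\delta$, in either of the following ways:*

- *$(a)$ with $\mathcal O(k/\delta^2)$ nonzero weights, in polynomial time;*
- *$(b)$ with $\mathcal O(kL^2/\delta^2)$ nonzero weights, in $\mathcal O(m^\omega L^4/\delta^2)$ operations, where $L:=\log(8m/\delta)$.*

Part $(a)$ is the stable rank version, due to Cohen, Nelson and Woodruff [8], of the theorem of Batson, Spielman and Srivastava [2]. For $(b)$ we use a matrix pessimistic estimator, as in [21]. We update all the weights simultaneously by small steps, an idea used for scalar sums in [13].

*Proof of $(b)$.* The norm in the claim depends only on $\Gamma$, so we may take $U=[u_1|\dots|u_m]$ square. Set
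$$\eta:=36L/\delta,\qquad h:=1/(2\eta),\qquad T:=\lceil 8L/h^2\rceil .$$
Start from $W=\mathsf{Id}$ and call an index $i$ *active* if $w_i\|u_i\|_2^2<\eta^{-2}$. Each of $T$ steps replaces every active weight $w_i$ by $w_i(1+h\xi_i)$, for suitable signs $\xi_i$. With $E:=U(W-\mathsf{Id})U^\top$, consider after $t$ steps the potential
$$\Phi_t:=\frac{\operatorname{trace}(e^{\eta E}+e^{-\eta E})}{2m(1+2h^2)^t}+\frac{\sum_{i\text{ active}}\sqrt{w_i}}{m(1-h^2/8)^t}+\frac{\sum_iw_i\|u_i\|_2^2}{k}.$$
We maintain $\Phi_t\le3+t/T$, which holds for $t=0$. This bound implies $e^{\eta\|E\|_2}\le8me^{2h^2T}\le e^{18L}$. Hence $\|E\|_2\le\delta/2$ and $UWU^\top\preceq2\,\mathsf{Id}$.

A step adds $Z:=h\sum_{i\text{ active}}\xi_iw_iu_iu_i^\top$ to $E$, and $\|\eta Z\|_2\le1$ for every choice of signs. The Golden–Thompson inequality gives
$$\operatorname{trace}e^{\pm\eta(E+Z)}\le\operatorname{trace}\big(e^{\pm\eta E}(\mathsf{Id}\pm\eta Z+\eta^2Z^2)\big).$$
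Insert this bound in $\Phi_{t+1}$, and sum its second term over the indices that were active before the step. Since $\sqrt{1+h\xi}$ is affine on $\{-1,1\}$, the result is a quadratic polynomial $\Psi(\xi)\ge\Phi_{t+1}$.

For independent uniform signs we have
$$\mathbb E Z=0,\qquad \mathbb E[\eta^2Z^2]\preceq h^2UWU^\top\preceq2h^2\,\mathsf{Id},\qquad\mathbb E\sqrt{1+h\xi_i}\le1-h^2/8 .$$
Therefore $\mathbb E\Psi\le\Phi_t$. The method of conditional expectations finds signs with $\Psi(\xi)\le\mathbb E\Psi$ in $\mathcal O(m^2)$ operations.

The nonconstant coefficients of $\Psi$ are obtained from $w$ and the entries of $\Gamma$ and $U^\top e^{\pm\eta E}U=\Gamma e^{\pm\eta(W-\mathsf{Id})\Gamma}$. As $\|\eta E\|_2\le18L$, replacing the exponentials by Taylor polynomials of degree $\mathcal O(L)$ changes $\Psi$ by at most $1/(2T)$, uniformly in $\xi$. So $\mathcal O(L)$ matrix products suffice to achieve $\Phi_{t+1}\le\Phi_t+1/T$.

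After $T$ steps every active weight satisfies $\sqrt{w_i}\le4me^{-L}=\delta/2$. Setting these weights to zero changes $E$ by at most $\delta/2$ in norm. By the third term of $\Phi_T$, at most $4k\eta^2$ weights remain. $\square$

### 2.2 Reducing and merging blocks

**Lemma 2.3.** *Let $G$ be the Gram matrix of $y_1,\dots,y_m$, let $X:=\sum_iy_iy_i^\top$, and let $0<\delta<1$. From $G$ one can compute weights $w_i\ge0$, of which $\mathcal O(s/\delta^2)$ are nonzero, such that $X':=\sum_iw_iy_iy_i^\top$ satisfies*
$$\pm(X'-X)\preceq\delta\Big(X+\frac{\operatorname{trace}(\Pi X)}s\mathsf{Id}\Big),\qquad\operatorname{trace}(\Pi X')\le(1+5\delta)\operatorname{trace}(\Pi X)$$
*for every orthogonal projector $\Pi$ with kernel of dimension $s$. Alternatively, the sparsity and cost of Lemma 2.2$(b)$ can be achieved, with $k=s+1$.*

*Proof.* Assume $G\neq0$, and let $c_j$ be the sum of the $j\times j$ principal minors of $G$. If $\operatorname{rk}(G)>2s$, set
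$$\lambda:=c_{2s+1}/c_{2s},\qquad\Gamma:=G(G+\lambda\mathsf{Id})^{-1}.$$
Consider a sum of independent Bernoulli variables whose parameters are the eigenvalues of $\Gamma$. It takes the value $j$ with probability proportional to $c_j\lambda^{-j}$. This sequence is log-concave, so both $2s$ and $2s+1$ are modes. By Darroch's theorem [11], the mean of such a sum is within distance $1$ of each mode. Hence $2s\le\operatorname{trace}\Gamma\le2s+1$. Since also $\operatorname{trace}\Gamma\le s+t_s(G)/\lambda$, we obtain
$$\operatorname{trace}\Gamma\le2s+1,\qquad s\lambda\le t_s(X)\le\operatorname{trace}(\Pi X).\tag{2}$$
If $\operatorname{rk}(G)\le2s$, then (2) holds with $\lambda:=0$ and $\Gamma$ the orthogonal projector onto the range of $G$. In both cases $\Gamma$ can be computed in $\mathcal O(m^\omega\log m)$ operations [14, 15].

Put $N:=X+\lambda\mathsf{Id}$ and $u_i:=(N^+)^{1/2}y_i$. These vectors have Gram matrix $\Gamma$. Let $g_i:=(\Gamma_{ii}/\operatorname{trace}\Gamma)^{1/2}$ and apply Lemma 2.2, with tolerance $\delta/2$, to $(\Gamma+gg^\top)/2$. This is the Gram matrix of the vectors $[u_i;g_i]/\sqrt2$. The two diagonal blocks of the error show that $E:=\sum_i(w_i-1)u_iu_i^\top$ satisfies
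$$\|E\|_2\le\delta,\qquad|\operatorname{trace}E|\le\delta\operatorname{trace}\Gamma\le3s\delta .$$
The first claim follows from (2) and $X'-X=N^{1/2}EN^{1/2}$.

The matrices $N^{1/2}\Pi N^{1/2}$ and $\Pi N\Pi$ have the same eigenvalues. Thus $M:=N^{1/2}\Pi N^{1/2}-\lambda\mathsf{Id}$ has nuclear norm $s\lambda+\operatorname{trace}(\Pi X)$, and
$$\operatorname{trace}\big(\Pi(X'-X)\big)=\operatorname{trace}(ME)+\lambda\operatorname{trace}E\le\delta\big(4s\lambda+\operatorname{trace}(\Pi X)\big).$$
Now (2) gives the second claim. $\square$

Set $\delta_\ell:=\delta/(8\ell^2)$. Let $m_\ell=\mathcal O(s\ell^4/\delta^2)$ be twice an integer bound for the number of nonzero weights in Lemma 2.3 at tolerance $\delta_\ell$. Given current weights $w_i$, to *reduce* a set of indices means to apply that lemma to the corresponding vectors $\sqrt{w_i}\,v_i$, and to multiply the $w_i$ by the weights it returns. This requires only the corresponding principal submatrix of $A$.

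**Algorithm 1.** SAMPLE$(A,s,\delta)$

1. Set $w:=(1,\dots,1)$ and $\ell:=1$.
2. While $|\operatorname{supp}w|\ge m_\ell$: split $\operatorname{supp}w$ into blocks with sizes in $[m_\ell,2m_\ell)$, reduce each with tolerance $\delta_\ell$, and increase $\ell$ by one.
3. Reduce $\operatorname{supp}w$ with tolerance $\delta/8$ and return $D:=\operatorname{diag}(\sqrt w)$.

*Proof of Theorem 2.1.* If $s\ge n$ take $D=\mathsf{Id}$. Otherwise run Algorithm 1. Each pass of step 2 at least halves the support. Including step 3, the number of evaluations is at most $\sum_\ell 2^{1-\ell}n\cdot2m_\ell=\mathcal O(ns/\delta^2)$.

Regard step 3 as a last round, with its own tolerance. Let $X_\ell:=\sum_iw_iv_iv_i^\top$ before round $\ell$. Let the kernel of $\Pi$ be spanned by $s$ dominant eigenvectors of $X_1=VV^\top$, and put $N_\ell:=X_\ell+\operatorname{trace}(\Pi X_\ell)\,\mathsf{Id}/s$. Summing Lemma 2.3 over the blocks gives
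$$\pm(X_{\ell+1}-X_\ell)\preceq\delta_\ell N_\ell,\qquad N_{\ell+1}\preceq(1+6\delta_\ell)N_\ell .$$
The tolerances add up to at most $\delta/3$. Hence $\pm(VD^2V^\top-VV^\top)\preceq\frac\delta3e^{2\delta}N_1\preceq\delta N_1$, which is (1).

For the variant we use Lemma 2.2$(b)$, which multiplies $m_\ell$ by $\mathcal O(\log^2n)$. There are $\mathcal O(\log n)$ rounds, and each costs $\widetilde{\mathcal O}(nm_\ell^{\omega-1})$. $\square$

## 3 Low-rank approximation in unitarily invariant norms

Let $\mathcal N$ be the smallest worst-case number of evaluations among the deterministic algorithms that solve $(i)$ for all SPSD matrices of order $n$.

**Theorem 3.1.** *There are absolute constants $c,c'>0$ such that, for every unitarily invariant norm, $1\le r\le n/3$ and $\varepsilon>0$,*
$$c\min\Big\{n^2,\ nr+\frac{n^2}{\varphi(n)}\Big(\frac{\varphi(r)}{1+\varepsilon}+\frac1\varepsilon\Big)\Big\}\le\mathcal N\le c'\min\Big\{n^2,\ nr+\frac{n^2\varphi(r)}{\varepsilon\,\varphi(n)}\Big\}.$$
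*Moreover, a solution in factored form can be computed deterministically in $\widetilde{\mathcal O}(ns^{\omega-1}+s^3)$ operations, where $s:=\max\{r,\lceil n\varphi(r)/(\varepsilon\varphi(n))\rceil\}$.*

The two bounds match whenever $r$ is bounded or $\varepsilon$ is bounded away from zero. In the Frobenius norm, fixed accuracy therefore takes $\Theta(n^{3/2}\sqrt r)$ evaluations. For fixed $r$ and $\varepsilon$ the operation count is $\widetilde{\mathcal O}(n^{(\omega+1)/2})=\mathcal O(n^{1.69})$.

### 3.1 Truncating a large principal cross

For an index set $S$, let $A_S:=A(:,S)A(S,S)^+A(S,:)$. Then $A_S=V^\top P_SV$, where $P_S$ is the orthogonal projector onto the span of $\{v_j:j\in S\}$.

**Algorithm 2.** LOW\_RANK$(A,r,\varepsilon)$

1. With $s$ as in Theorem 3.1, let $S$ be the support of SAMPLE$(A,s,\frac12)$.
2. Return the rank $r$ truncated eigendecomposition $C$ of $A_S$.

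*Proof of the upper bound.* If $s\ge n$ we read the whole matrix. Otherwise let $\lambda:=t_s(A)/s$. When $P_Sx=0$ we have $DV^\top x=0$, so (1) gives $\|V^\top x\|_2^2\le\lambda\|x\|_2^2$. Therefore
$$0\preceq A-A_S\preceq\lambda\,\mathsf{Id}.\tag{3}$$
The matrix $A-C=(A-A_S)+(A_S-C)$ is SPSD. By Weyl's inequalities, the numbers $d_j:=\sigma_j(A-C)-\sigma_{r+j}(A)$ lie in $[0,\lambda]$. Taking traces,
$$\sum_jd_j=\sum_{j\le r}\big(\sigma_j(A)-\sigma_j(A_S)\big)\le r\lambda .$$
Thus $d$ is weakly majorized by the vector with $r$ entries equal to $\lambda$ and the others zero. It follows that
$$\|A-C\|\le\tau_r(A)+\lambda\varphi(r).$$
Averaging the cyclic shifts of $(\sigma_{r+1}(A),\dots,\sigma_{r+n}(A))$ shows that $t_r(A)\varphi(n)/n\le\tau_r(A)$. By the choice of $s$, we get $\lambda\varphi(r)\le\varepsilon\tau_r(A)$. Sampling and reading $A(:,S)$ take $\mathcal O(ns)$ evaluations.

For the operation count, use the fast variant of Theorem 2.1. Form $B:=A(:,S)(A(S,S)^+)^{1/2}$ and compute $r$ dominant orthonormal eigenvectors $U$ of $B^\top B$. Then $C=(BU)(BU)^\top$. $\square$

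When $|A_{ij}|\le1$, inequality (3) with $s=\lceil1/\varepsilon\rceil$ gives spectral error $\varepsilon n$ from $\mathcal O(n/\varepsilon)$ entries. Whether this is possible was asked in [4, Section 1.1.2].

### 3.2 Lower bounds

We use Turán's theorem: a graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(2e+v)$. It is also used to hide blocks of ones in [4, Theorem 10].

*Proof of the lower bound.* Fix a correct algorithm that evaluates at most $\mathcal N$ entries. We regard $(j,i)$ as evaluated together with $(i,j)$. If a matrix is changed only in positions that were not evaluated, the output stays the same.

*Step 1: $\mathcal N\ge nr/2$.* Let $A$ be the Gram matrix of $n$ vectors $v_i\in\mathbb R^r$, any $r$ of which are independent. The output must be $A$. Suppose that fewer than $r$ off-diagonal entries of row $i$ are evaluated. Reflect $v_i$ in a hyperplane spanned by $r-1$ other vectors, including those paired with $i$. This changes the Gram matrix but no evaluated entry, a contradiction.

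From now on $s:=2\mathcal N/n\ge r$. We may assume $s\le n/288$.

*Step 2: the term with $\varphi(r)$.* Run the algorithm on $\mathsf{Id}$. The graph of evaluated pairs has at most $ns/2$ edges. So any set of at least $n/2$ indices contains an independent set of size $k:=\lceil n/(6s)\rceil$. Since $rk\le n/3$, we can choose $r$ disjoint such sets.

Let $A'$ be obtained from $\mathsf{Id}$ by filling the corresponding principal blocks with ones. The algorithm gives the same output for both matrices, and both have $\tau_r\le\varphi(n)$. Hence
$$2(1+\varepsilon)\varphi(n)\ge\|A'-\mathsf{Id}\|\ge(k-1)\varphi(r)\ge\frac{n\varphi(r)}{12s}.$$

*Step 3: the term with $1/\varepsilon$.* For $\varepsilon\ge1/128$ this term is covered by Step 2, so assume $\varepsilon<1/128$. Split $\{r,\dots,n\}$ into two sets of size at least $n/3$, with normalized indicator vectors $u_1,u_2$. Define
$$\theta:=\frac n{18s}\ge16,\qquad\mu:=2\theta+4\varphi(n),\qquad P:=2\mu\sum_{i<r}e_ie_i^\top+\mu(u_1u_1^\top+u_2u_2^\top).$$
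Let $C$ be the output for $P+\mathsf{Id}$. As $P$ has rank $r+1$, its range contains a unit vector $z$ with $Cz=0$. Write $z=z'+by$, where $z'$ is supported on the first $r-1$ indices and $y$ is a unit vector in $\operatorname{span}(u_1,u_2)$. Note that $y_i^2\le3/n$.

At most $n/6$ rows contain more than $6s$ evaluated positions. Let $\bar y$ be $y$ with the entries of those rows set to zero, so that $\bar y^\top y\ge\frac12$. Let $K$ agree with $\bar y\bar y^\top$ on the evaluated positions and vanish elsewhere. Its absolute row sums are at most $18s/n=1/\theta$, hence $0\preceq\mathsf{Id}-\theta K\preceq2\,\mathsf{Id}$. Therefore
$$A':=P+\theta\bar y\bar y^\top+(\mathsf{Id}-\theta K)$$
is SPSD, and it also produces the output $C$.

By interlacing, $x_0:=\sigma_{r+1}(A')\in[\mu,\mu+2]$. On the other hand,
$$\sigma_1(A'-C)\ge z^\top A'z\ge2\mu\|z'\|_2^2+(\mu+\theta/4)b^2\ge\mu+\theta/4\ge x_0+\theta/8,$$
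and $\sigma_j(A'-C)\ge\sigma_{r+j}(A')$ for all $j$.

For $x\ge0$, let $g(x)$ be the norm of $\operatorname{diag}(x,\sigma_{r+2}(A'),\sigma_{r+3}(A'),\dots)$. This function is convex and nondecreasing. It satisfies $g(x_0)=\tau_r(A')\ge\mu$ and $g(0)\le\|A'-P\|\le\mu/2$. Consequently
$$\|A'-C\|\ge g(x_0+\theta/8)\ge g(x_0)+\frac\theta{8x_0}\big(g(x_0)-g(0)\big)\ge\Big(1+\frac{\theta}{32\theta+96\varphi(n)}\Big)\tau_r(A').$$
Since $\varepsilon<1/128$, this forces $\theta<\varphi(n)$, and then $\theta\le128\,\varepsilon\varphi(n)$. Thus $\mathcal N=\Omega\big(n^2/(\varepsilon\varphi(n))\big)$. $\square$

## 4 Quasi optimal cross approximation in Schatten norms

In this section $\tau_r$ refers to $\|\cdot\|_{(p)}$, and $1\le p\le2$ unless stated otherwise.

### 4.1 Existence result

We first identify the best constant. The next theorem extends the bound of [22] to $p<2$. For $p=1$ it shows that the constant in [17] holds without definiteness, once $I\ne J$ is allowed.

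**Theorem 4.1.** *Every real matrix $A$ of rank at least $r$ has a cross approximation with $\|A-A_{IJ}\|_{(p)}\le(r+1)\tau_r(A)$. No smaller constant is valid for all SPSD matrices.*

For a matrix $Q$ with $r$ orthonormal columns, let $\mathcal E_{Q,I}Y:=Y-QQ(I,:)^{-1}Y(I,:)$ be the interpolation error. Osinsky [20], see also [10], gives a deterministic polynomial time algorithm that, for any $Y$ with $Q^\top Y=0$, finds $I$ such that $Q(I,:)$ is invertible and
$$\|\mathcal E_{Q,I}Y\|_F^2\le(r+1)\|Y\|_F^2.\tag{4}$$

**Lemma 4.2.** *Let $Q^\top Y_1=Q^\top Y_2=0$ and $\delta>0$. One can find $I$ such that*
$$\|\mathcal E_{Q,I}Y_1\|_{(p)}^2\le(r+1)(1+\delta)\|Y_1\|_{(p)}^2,\qquad\|\mathcal E_{Q,I}Y_2\|_F^2\le(r+1)(1+\delta^{-1})\|Y_2\|_F^2 .$$
*The first inequality alone can be achieved with $\delta=0$.*

*Proof.* Let $Y_1=U\Sigma W^\top$ be a compact SVD and $G:=U\Sigma^{p/2}$, so that $\|G\|_F=\|Y_1\|_{(p)}^{p/2}$. Hölder's inequality gives $\|\mathcal E_{Q,I}Y_1\|_{(p)}\le\|\mathcal E_{Q,I}G\|_F\|Y_1\|_{(p)}^{1-p/2}$. Apply (4) to $\big[\,G/\|G\|_F\ \big|\ \sqrt\delta\,Y_2/\|Y_2\|_F\,\big]$, omitting a block if the corresponding $Y_i$ is zero. $\square$

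*Proof of Theorem 4.1.* We select columns and then rows, as in [20]. Let $Q_1$ contain $r$ dominant right singular vectors of $A$. Lemma 4.2, applied to $(\mathsf{Id}-Q_1Q_1^\top)A^\top$, yields $J$ with $\|\mathcal E_{Q_1,J}A^\top\|_{(p)}\le\sqrt{r+1}\,\tau_r(A)$.

Since $Q_1(J,:)$ is invertible, $A(:,J)$ has rank $r$. Let $Q_2$ be an orthonormal basis of its range. The matrix $(\mathcal E_{Q_1,J}A^\top)^\top$ has the form $A-A(:,J)X$. Hence
$$\|(\mathsf{Id}-Q_2Q_2^\top)A\|_{(p)}\le\|\mathcal E_{Q_1,J}A^\top\|_{(p)},\qquad A-A_{IJ}=\mathcal E_{Q_2,I}(\mathsf{Id}-Q_2Q_2^\top)A,\tag{5}$$
where the identity holds whenever $Q_2(I,:)$ is invertible. A second application of the lemma proves the bound.

For sharpness, take $A=\mathsf{Id}-\frac{1-t}{r+1}\mathbf 1\mathbf 1^\top$ of order $r+1$, with $0<t<1$. Then $\tau_r(A)=t$. Every residual $A-A_{IJ}$ has one nonzero entry, the reciprocal of an entry of $A^{-1}$, and this is at least $(r+1)t/(1+rt)$. Let $t\to0$. Padding with zeros gives examples of any larger order. $\square$

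### 4.2 Selecting the cross from a sample

**Theorem 4.3.** *Let $0<\varepsilon\le1$. For every SPSD matrix $A$ of rank at least $r$, a deterministic algorithm evaluates $\mathcal O(\varepsilon^{-16}r^{2-p}n^p)$ entries and returns $I,J$ with*
$$\|A-A_{IJ}\|_{(p)}\le(1+\varepsilon)(r+1)\,\tau_r(A).$$

The difficulty is that a small sample need not preserve the Schatten norm of the residual. However, interpolation changes the residual only by a matrix of rank $r$. The next lemma lets us bound the effect of that change from the sample.

**Lemma 4.4.** *Let $H$ have $r$ rows, and let $Y^\top Y\preceq F^\top F+\theta^2\mathsf{Id}$ with $\theta\ge0$. Then*
$$\|[F;H]\|_{(p)}^p-\|F\|_{(p)}^p\le\|[Y;H]\|_{(p)}^p-\|Y\|_{(p)}^p+r\theta^p .$$

*Proof.* For $M\succeq0$ define $\psi(M):=\operatorname{trace}(M+H^\top H)^{p/2}-\operatorname{trace}M^{p/2}$. If $M$ is invertible, then
$$\psi(M)=\frac p2\int_0^1\operatorname{trace}\big(H(M+tH^\top H)^{p/2-1}H^\top\big)\,dt .$$
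The function $x^{p/2-1}$ is operator nonincreasing. By continuity, $\psi$ is nonincreasing on all SPSD matrices, and so $\psi(F^\top F+\theta^2\mathsf{Id})\le\psi(Y^\top Y)$.

Let $a_j$ and $b_j$ be the eigenvalues of $F^\top F$ and $F^\top F+H^\top H$ in decreasing order. The function $f(x):=(x+\theta^2)^{p/2}-x^{p/2}$ is nonincreasing, with values in $[0,\theta^p]$. Interlacing gives $b_{j+r}\le a_j$, hence
$$\psi(F^\top F)-\psi(F^\top F+\theta^2\mathsf{Id})=\sum_j\big(f(a_j)-f(b_j)\big)\le r\theta^p.\qquad\square$$

**Lemma 4.5.** *Let $C$ be a known SPSD matrix of rank $r$ such that $\Delta:=A-C$ is SPSD and nonzero. Let $Q\in\mathbb R^{n\times r}$ be a known matrix with orthonormal columns, and let $0<\delta\le\frac12$. With $\mathcal O(\delta^{-16}r^{2-p}n^p)$ evaluations one can deterministically find $I$ such that*
$$\|\mathcal E_{Q,I}A\|_{(p)}\le(1+\mathcal O(\delta))\sqrt{r+1}\,\Big(\|(\mathsf{Id}-QQ^\top)A\|_{(p)}+\delta\|\Delta\|_{(p)}\Big).$$

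*Proof.* Set
$$F:=(\mathsf{Id}-QQ^\top)A,\qquad\beta:=\|\Delta\|_{(p)},\qquad\gamma:=\|F\|_{(p)}+\delta\beta,\qquad\kappa:=r^{1/p-1/2}\delta^{-2}.$$
The algorithm does not need to know $F$, $\beta$ or $\gamma$.

*Step 1: sampling.* Let $Z$ be an orthonormal basis of $\operatorname{range}(Q)+\operatorname{range}(C)$, and let $t:=2\operatorname{trace}\Delta$. Apply Theorem 2.1 to $\Delta+tZZ^\top$, with tolerance $\delta/2$ and
$$s:=\lceil c_0\delta^{-14}r^{2-p}n^{p-1}\rceil .$$
Here $c_0\ge2$ is an absolute constant such that the resulting $D$ has $m\le c_0s/\delta^2$ nonzero entries. Read the corresponding $m$ rows of $A$. All of this takes $\mathcal O(ns/\delta^2)$ evaluations.

Put $\lambda:=\operatorname{trace}(\Delta)/s\le n^{1-1/p}\beta/s$. The choice of $s$ ensures
$$\kappa\,\big(\lambda m^{1-1/p}\beta\big)^{1/2}\le\delta\beta.\tag{6}$$
Since $s\ge2r$, we have $t_s(\Delta+tZZ^\top)\le\operatorname{trace}\Delta$. For $f=\Delta^{1/2}x+Zy$ we also have $\|y\|_2^2\le2\|f\|_2^2+t\|x\|_2^2$. Using (1) with $V=[\Delta^{1/2};\sqrt t\,Z^\top]$, we obtain
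$$\big|\|Df\|_2^2-\|f\|_2^2\big|\le\tfrac\delta2\big(\|f\|_2^2+\lambda\|x\|_2^2+\lambda\|y\|_2^2/t\big)\le\delta\big(\|f\|_2^2+\lambda\|x\|_2^2\big).$$
Every vector $Fz+Qy'$ has this form, with $x=\Delta^{1/2}z$. Define $\nu(z)^2:=\|Fz\|_2^2+\lambda z^\top\Delta z$. Polarization and $Q^\top F=0$ give
$$\|Q^\top D^2Q-\mathsf{Id}\|_2\le\delta,\qquad\|Q^\top D^2Fz\|_2\le\delta\nu(z),\qquad\|DFz\|_2\le(1+\delta)\nu(z).\tag{7}$$

*Step 2: a splitting.* For a matrix $B$ define
$$|\!|\!|B|\!|\!|:=\min\{\|B_1\|_{(p)}+\kappa\|B_2\|_F:\ B=B_1+B_2\}.$$
Projecting onto the range of $B$ shows that both terms can be taken with range in that of $B$. In particular $\|B\|_{(p)}\le|\!|\!|B|\!|\!|$ when $\operatorname{rk}(B)\le r$, because $\kappa\ge r^{1/p-1/2}$. We claim that
$$\operatorname{rk}(B)\le m\ \text{ and }\ \|Bz\|_2\le a\,\nu(z)\ \ \forall z\qquad\Longrightarrow\qquad|\!|\!|B|\!|\!|\le a\gamma.\tag{8}$$
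Indeed, the hypothesis implies $B=aK_1F+aK_2(\lambda\Delta)^{1/2}$ for contractions $K_1,K_2$ of rank at most $m$. Hölder's inequality gives $\|K_2\Delta^{1/2}\|_F^2\le m^{1-1/p}\beta$, and (8) follows from (6).

*Step 3: selection.* Compute the thin QR factorization $DQ=\widehat QR$. By (7), $\|R^{-1}\|_2\le(1-\delta)^{-1/2}$. The matrix
$$Y:=(\mathsf{Id}-\widehat Q\widehat Q^\top)DA=(\mathsf{Id}-\widehat Q\widehat Q^\top)DF$$
is known from the rows that were read. Choose a splitting $Y=Y_1+Y_2$ that attains $|\!|\!|Y|\!|\!|$ and satisfies $\widehat Q^\top Y_i=0$. By (7) and (8),
$$\|Y_1\|_{(p)}\le(1+\delta)\gamma,\qquad\|Y_2\|_F\le2\gamma/\kappa.\tag{9}$$
Select $I$ by applying Lemma 4.2 to $\widehat Q,Y_1,Y_2$. As $\widehat Q(I,:)$ is invertible, so are $D(I,I)$ and $Q(I,:)$.

*Step 4: the error.* Let $H_0:=\widehat Q^\top DF$ and $H_i:=\widehat Q(I,:)^{-1}Y_i(I,:)$ for $i=1,2$. Then
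$$\mathcal E_{Q,I}A=\mathcal E_{Q,I}F=F-QR^{-1}(H_0+H_1+H_2).$$
Since $Q^\top F=0$, it follows that
$$\|\mathcal E_{Q,I}A\|_{(p)}\le(1-\delta)^{-1/2}\big(\|[F;H_1]\|_{(p)}+\|H_0\|_{(p)}+\|H_2\|_{(p)}\big).\tag{10}$$
We have $H_0=R^{-\top}Q^\top D^2F$, so (7) and (8) give $\|H_0\|_{(p)}=\mathcal O(\delta\gamma)$. The matrices $\mathcal E_{\widehat Q,I}Y_i$ and $[Y_i;H_i]$ have the same singular values. Hence Lemma 4.2 and (9) give
$$\|H_2\|_{(p)}\le r^{1/p-1/2}\sqrt{2(r+1)/\delta}\cdot2\gamma/\kappa=\mathcal O\big(\delta\sqrt{r+1}\,\gamma\big).$$

It remains to bound the first term in (10). By (6), $\|\lambda\Delta\|_2^{1/2}\le\gamma/\kappa$. Together with (7) and (9), this gives $\|Y_1z\|_2\le(1+\delta)\|Fz\|_2+4\gamma\|z\|_2/\kappa$. Therefore
$$Y_1^\top Y_1\preceq(1+\delta)^3F^\top F+\theta^2\mathsf{Id},\qquad\theta^2:=32\,\delta^3r^{1-2/p}\gamma^2,$$
and $r\theta^p\le32\,\delta\,r^{p/2}\gamma^p$. Apply Lemma 4.4 to $(1+\delta)^{3/2}F$, $Y_1$ and $H_1$, and then use Lemma 4.2:
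$$\begin{aligned}\|[F;H_1]\|_{(p)}^p&\le(1+\delta)^{3p/2}\|F\|_{(p)}^p+\Big(\big((r+1)(1+\delta)\big)^{p/2}-1\Big)\|Y_1\|_{(p)}^p+r\theta^p\\&\le(1+\mathcal O(\delta))\,(r+1)^{p/2}\gamma^p .\end{aligned}$$
Substituting the three estimates in (10) proves the claim. $\square$

**Algorithm 3.** CROSS$(A,r,\delta)$

1. Perform $r$ steps of ACA with diagonal pivoting. If the residual has zero trace, return the pivots as both $I$ and $J$.
2. Compute $C:=$ LOW\_RANK$(A,r,\delta)$, adding these pivots to the set $S$.
3. Select $J$ by Lemma 4.5, with an orthonormal basis $Q_1$ of $\operatorname{range}(C)$.
4. Select $I$ by Lemma 4.5, with an orthonormal basis $Q_2$ of $\operatorname{range}(A(:,J))$.

*Proof of Theorem 4.3.* If the algorithm stops at step 1, the approximation is exact. Otherwise $\operatorname{rk}(A)>r$.

Enlarging $S$ preserves (3) and ensures $\operatorname{rk}(C)=r$. By Section 3.1, which does not use $r\le n/3$, we have $A-C\succeq0$ and $\beta:=\|A-C\|_{(p)}\le(1+\delta)\tau_r(A)$. Step 2 takes $\mathcal O(nr(n/r)^{1-1/p}/\delta)$ evaluations. This is within the claimed bound because $1-1/p\le p-1$.

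Since $\|(\mathsf{Id}-Q_1Q_1^\top)A\|_{(p)}\le\beta$, step 3 gives
$$\|\mathcal E_{Q_1,J}A\|_{(p)}\le(1+\mathcal O(\delta))\sqrt{r+1}\,\beta .$$
Moreover $A(J,J)\succeq C(J,J)\succ0$, so $A(:,J)$ has rank $r$. By (5) and Lemma 4.5, step 4 gives $\|A-A_{IJ}\|_{(p)}\le(1+\mathcal O(\delta))(r+1)\beta$. Take $\delta$ to be a small constant multiple of $\varepsilon$. $\square$

### 4.3 Optimality of the exponent

**Theorem 4.6.** *Fix $r$ and $\alpha\ge1$. For fixed $p\in[1,2]$, every deterministic algorithm that solves $(ii)$ for SPSD matrices evaluates $\Omega(n^p)$ entries in the worst case. For $p>2$ and large $n$, there are SPSD matrices for which $(ii)$ has no solution.*

*Proof.* For $p=1$, run the algorithm on $\mathsf{Id}$. If a diagonal entry with index outside $J$ was not evaluated, increasing it makes the error arbitrarily large while $\tau_r$ stays bounded. So at least $n-r$ evaluations are needed.

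*A family of matrices.* Let $p>1$, $N:=n-r+1$ and $1\le k\le N/20$. Let $M$ be obtained from the identity of order $N$ by filling with ones some disjoint principal blocks of size $k$, which we call *groups*. Consider
$$A:=\begin{bmatrix}N\,\mathsf{Id}_{r-1}&0\\0&B\end{bmatrix},\qquad B:=N\mathbf 1\mathbf 1^\top+M .$$
Then $\tau_r(A)\le\|M\|_{(p)}$. If $J$ misses one of the first $r-1$ indices, the error is at least $N$.

Otherwise $J$ contains exactly one index $j$ of $B$, and $B$ is approximated by a matrix whose columns are multiples of $b:=N\mathbf 1+Me_j$. Suppose that $j$ belongs to a group, and let $\Pi$ be the orthogonal projector onto $b^\perp$. Then
$$\|\Pi Me_j\|_2^2=\frac{k(N-k)N^2}{k(N+1)^2+(N-k)N^2}\ge\frac k5 .$$
For $u:=\mathbf 1/\sqrt N$ we have $Bu=\sqrt N(b-Me_j)+Mu$. So the error is at least $\|\Pi Bu\|_2\ge\sqrt{Nk/5}-k$. In both cases
$$\|A-A_{IJ}\|_{(p)}\ge\sqrt{Nk}/5.\tag{11}$$
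For $p>2$ take $k=1$, with every index forming a group. Then (11) holds for all $I,J$, while $\tau_r(A)\le N^{1/p}$. This proves the second claim.

*An adversary for $1<p\le2$.* Set $k:=\lfloor100\alpha^2N^{2/p-1}\rfloor+1$. For large $N$ we have $k^p\le N/20$. Suppose that an algorithm evaluates at most $q\le N^2/(128k^p)$ entries.

We start without groups and answer each evaluation according to the current $M$. As soon as an ungrouped index $i$ of $B$ has occurred in $\lceil N/8\rceil$ evaluated off-diagonal pairs, we form a new group containing it. The group consists of ungrouped indices with no evaluated pair among them, so all earlier answers remain valid. At the end, if $J$ contains exactly one index of $B$ and this is ungrouped, we form a group around it in the same way.

These groups can always be formed. Their number never exceeds $16q/N+1\le N/(4k^p)$, so they cover at most $N/4$ indices. Hence at least $N/2$ other ungrouped indices have not been paired with $i$. By Turán's theorem they contain an independent set of size at least $(N/2)^2/(2q+N/2)\ge k$.

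The final matrix satisfies $\|M\|_{(p)}^p\le N+N/4$, so $\tau_r(A)\le2N^{1/p}$. By (11) and the choice of $k$, the error exceeds $2\alpha N^{1/p}$, and the algorithm fails. A correct algorithm therefore needs more than $N^2/(128k^p)=\Omega(n^p/\alpha^{2p})$ evaluations. $\square$

The proof only uses that the approximant has the form $A(:,J)X$. The lower bound thus also holds for interpolative and CUR decompositions with $r$ columns.

## 5 Outlook

We have determined, as a function of $n$, the deterministic evaluation cost of low-rank approximation of SPSD matrices in every unitarily invariant norm, and of their cross approximation in every Schatten norm. Among Schatten norms, the nuclear norm is the only one in which either problem has linear cost.

Some quantitative questions remain. The bounds of Theorem 3.1 differ by a factor of order at most $\min\{\varphi(r),1/\varepsilon\}$ when $r$ is large and $\varepsilon$ is small. We have not determined the optimal dependence on $r$ and $\varepsilon$ in Theorem 4.3. In the Frobenius norm, it is open whether $\widetilde{\mathcal O}(n^{3/2})$ operations suffice for $(i)$.

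Finally, the analysis assumes exact arithmetic and its constants are large. Turning Algorithm 1 into a stable method that is competitive with ACA is left for future work.
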